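# Bouncing Bubble on Random Points – The asymptotic error of one pass, and a faster centre for the uniform ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bouncing Bubble algorithm keeps one ball and inflates it whenever a point falls outside. In this paper, its asymptotic error on $n$ independent points is determined in every fixed dimension $d$. Suppose that the mass within distance $t$ of the minimal enclosing sphere is asymptotic to $ct^\alpha$, and that its directions have a limit law which surrounds the centre. Then the radius error is almost surely asymptotic to a constant times $n^{-1/(\alpha+1)}$.

For uniform points in the unit ball, the error is asymptotic to $\gamma_d/\sqrt{dn}$, where $1.224<\gamma_d<1.241$ for all $d$. For the same data, the centre of the bubble has smaller asymptotic variance than the centroid exactly when $d\ge2$, and the running mean of its centres converges at the faster rate $n^{-3/4}$.

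## 1. Introduction

The Minimal Enclosing Ball (MEB) problem asks for the smallest ball containing a given point set. Tian [1] approaches it from the inside. His algorithm keeps a ball, the bubble, which is never larger than the MEB. When a point falls outside, the bubble is replaced by the smallest ball that contains this point and an equator of the old bubble.

To explain the behaviour of this rule on uniform data, Tian iterates its one-step expectations numerically, and concludes that high dimensions are easier. We ask what the process itself does: **how far is the bubble from the MEB after $n$ random points?** Iterating expectations does not answer this, because the centre keeps fluctuating on the same scale as the error, and these fluctuations help to drive the growth of the radius.

Take the MEB of the distribution to be the unit ball, and let $B(C_n,r_n)$ be the bubble after $n$ independent points. All limits below are for fixed $d$ and $n\to\infty$.

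1. Under the boundary assumption (A) of Section 3, with exponent $\alpha$, the quantity $n^{1/(\alpha+1)}(1-r_n)$ has an almost sure positive limit, and $n^{1/(\alpha+1)}C_n$ has a limit law (Theorem 1). For uniform points in a cube or a regular simplex, the error is of order $n^{-1/(d+1)}$.

2. For uniform points in the ball, the running mean $\bar C_n$ of the centres satisfies a central limit theorem at rate $n^{-3/4}$ (Theorem 2). Two passes and $O(d)$ words then give an enclosing ball with relative error of order $n^{-3/4}$. Centring at the centroid gives $n^{-1/2}$.

3. For uniform points in the ball, the constant in Theorem 1 is found to within 1.3% in every dimension. The limit law of $\sqrt n\,C_n$ has second moment in $[0.45,0.5]$, against $d/(d+2)$ for the centroid (Theorem 3). An upper bound on the expected radius error holds for all $n$ and $d$ (Theorem 4).

Section 2 describes related work, and Section 3 studies a single inflation. Section 4 proves the general law. Section 5 presents the averaged algorithm. Section 6 evaluates the law on the three shapes used as test data in [1].

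## 2. Related Works

**One-pass algorithms**

Ritter's rule [2] also keeps a single ball, which always covers the points already seen. Zarrabi-Zadeh and Chan [3] showed that its update has worst-case ratio $3/2$. With small memory and in high dimension, no one-pass algorithm has a worst-case ratio close to 1 [4], even if it reports only the radius [5]. These results concern adversarial streams.

**Line search methods**

The inflation is the Frank–Wolfe step with exact line search for the dual of the MEB problem. Yıldırım [6] applies it to the farthest point. Mazumder and Wang [7] apply such steps in cyclic order and prove an error bound $O(n/k)$ after $k$ passes, which says nothing about one pass. We know of no earlier average-case rate for the bubble.

**Random samples**

Henze and Klatt [8] study the exact MEB of spherically symmetric samples. It converges faster than the bubble (see Lemma 3), but it is computed from the whole sample.

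**Tools**

Averaging the iterates of a stochastic algorithm is an idea of Ruppert and Polyak; see [9]. We identify limits of occupation measures by martingales, as in [10], and we use a Poisson equation, as in [11]. What is new here is the limit process of the bubble and the rates and constants derived from it.

## 3. Preliminary

Let $p_1,p_2,\dots$ be independent with law $\mu$, supported in the unit ball of $\mathbb R^d$. The *depth* of a point is $s(p)=(1-|p|^2)/2$. We assume the following throughout.

**Assumption (A).** For some $\alpha>0$, the restriction of $t^{-\alpha}\mu$ to $\{s\le t\}$ converges weakly, as $t\downarrow0$, to a finite measure $\nu$ on the unit sphere. The origin is an interior point of the convex hull of the support of $\nu$.

Write $c$ for the total mass of $\nu$. The letter $K$ denotes positive constants that may depend on $\mu$ and may change from line to line.

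The first bubble is $B(p_1,0)$. Given a bubble $B(C,r)$ and a new point $p$, put
$$\xi=\tfrac12\left(|p-C|^2-r^2\right),\qquad w=\xi_+/|p-C|^2\le\tfrac12,$$
with $w=0$ if $\xi\le0$. The update of [1, Lemma 5] can be written as
$$C'=C+w(p-C),\qquad r'^2=r^2+w\xi .$$
We call it an *inflation* if $\xi>0$. Our coordinates for the bubble are
$$D=\tfrac12\left(1-|C|^2-r^2\right),\qquad X=C/D,\qquad W=1+|X|,\qquad \ell=D+|C|=DW .$$
The inequality $D\ge0$ is Tian's definition of a bubble.

**Lemma 1.** With $s=s(p)$,
$$\xi=D+|C|^2-p\cdot C-s,\tag{1}$$
$$D'=(1-w)D+ws,\tag{2}$$
$$|C'|^2=|C|^2+w(2D-2s-\xi).\tag{3}$$

*Proof:* Expanding $|p-C|^2$ gives (1). Next,
$$|C'|^2=(1-w)|C|^2+w|p|^2-w(1-w)|p-C|^2 .$$
For an inflation, $r^2=(1-2w)|p-C|^2$ and $r'^2=(1-w)^2|p-C|^2$. Hence $|C'|^2+r'^2=(1-w)(|C|^2+r^2)+w|p|^2$, which is (2). Equation (3) follows from (2) and $|C|^2=1-r^2-2D$. ∎

By (A), the sphere has $\mu$-measure zero. So almost surely $D>0$ at all times, and we consider only such bubbles. Note that $1-r^2\le2\ell\le2$, and that $\ell\to0$ uniformly as $r\to1$.

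By (A), there are $\beta\in(0,1)$ and finitely many open sets $U_i$, each meeting the support of $\nu$, such that
$$\text{for every } z\in\mathbb R^d \text{ there is an } i \text{ with } p\cdot z\le-\beta|z| \text{ for all } p\in U_i.\tag{4}$$
Weak convergence gives $\mu(s\le t)\le Kt^\alpha$ for all $t>0$, and $\mu(U_i\cap\{s\le t\})\ge t^\alpha/K$ for $0<t\le1$.

**Lemma 2.** For every bubble, $\xi\le2\ell-s$, and
$$\ell^\alpha/K\le\Pr(\xi\ge\beta\ell/2)\le\Pr(\xi>0)\le K\ell^\alpha .$$
Almost surely there are infinitely many inflations, and $r_n\to1$.

*Proof:* The bound on $\xi$ follows from (1), and it implies the upper bound on the probability. For the lower bound, apply (4) with $z=C$. A point of $U_i$ with $s\le\beta\ell/2$ has $\xi\ge D+\beta|C|-s\ge\beta\ell/2$.

In particular, every bubble is eventually inflated. While $1-r^2\ge\varepsilon$, each point has a probability bounded below of raising $r^2$ by an amount bounded below. Thus $r_n\to1$. ∎

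**Lemma 3.** Let $0<\theta<1/\alpha$. Almost surely, for all large $n$ and all $z$,
$$1-2n^{-\theta}+2\beta|z|\le\max_{j\le n}|p_j-z|^2\le(1+|z|)^2 .$$

*Proof:* The probability that $U_i$ contains no sample point of depth at most $n^{-\theta}$ is at most $\exp(-n^{1-\alpha\theta}/K)$. The Borel–Cantelli lemma and (4) give the lower bound. The upper bound is the triangle inequality. ∎

So the MEB of the sample has radius $1-o(n^{-1/(\alpha+1)})$. At the scale of Theorem 1, it does not matter whether we compare $r_n$ with this radius or with 1.

**The limit of one inflation**

For a unit vector $a$ and $y>0$, consider the move
$$x\mapsto x+va,\qquad u=1-a\cdot x,\qquad v=(u-y)_+ .$$
It projects $x$ onto the half-space $\{a\cdot x\ge1-y\}$. Put
$$m(da,dy)=\nu(da)\,\alpha y^{\alpha-1}dy,\qquad R(x)=m(v>0)=\int u_+^\alpha\,d\nu .$$
The function $R$ is continuous, and $1/K\le R(x)\le K(1+|x|)^\alpha$, the lower bound coming from (4). Let $Q(x,\cdot)$ be the law of $x+va$ when $(a,y)$ is drawn from $m$ conditioned on $v>0$.

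**Lemma 4.** Put $y=s(p)/D$, $a=p/|p|$ and $x=X$. If $y>2W$, there is no inflation and $v=0$. If $y\le2W$ and $\ell\le1/8$, then
$$X'=X+va+O(DW^3),\qquad \frac1{D'}-\frac1D=v(1-y)+O(DW^4),\tag{5}$$
and the two left sides are $O(W)$ and $O(W^2)$ respectively.

Moreover, if $D\to0$ and $X\to x$, then $D^{-\alpha}\Pr(\xi>0)\to R(x)$. Conditionally on an inflation, $(X',1/D'-1/D)$ converges in law to $(x+va,\ v(1-y))$, with $(a,y)$ drawn as in the definition of $Q$.

*Proof:* The first claim follows from $\xi\le2\ell-s$ and $u\le W$. Now let $y\le2W$. Then $|p-a|=O(DW)$ and $|p-C|^{-2}=1+O(DW)$. By (1),
$$\xi/D=u-y+O(DW^2),\qquad w/D=v+O(DW^2),\qquad w/D=O(W).$$
By (2), $D'/D=1+w(y-1)\ge\frac12$, so $D/D'$ is at most 2 and equals $1+O(DW^2)$. The estimates follow by substitution in
$$X'=\frac D{D'}\Big(X+\frac wD(p-C)\Big),\qquad \frac1{D'}-\frac1D=\frac D{D'}\,\frac wD\,(1-y).$$

By (A), $D^{-\alpha}$ times the law of $(a,y)$ converges weakly to $m$ on every bounded range of $y$. The set $\{y=u\}$ is $m$-null. This gives the two limits. ∎

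Since $X$ may vary while $D\to0$, these limits are uniform for bounded $x$.

**Lemma 5.** For each $q\ge2$ there are $\rho<1$, $K$ and $\ell_q>0$ such that
$$\mathbb E\big[|X'|^q\mid \xi>0\big]\le\rho|X|^q+K\qquad\text{whenever }\ell\le\ell_q .$$
The same inequality holds for one step of $Q$.

*Proof:* Let $\ell\le1/8$, so that $\frac12\le|p-C|^2\le4$ in an inflation. By (3),
$$|C'|^2\le|C|^2+\frac{\xi(2D-\xi)}{|p-C|^2}\le|C|^2+2D^2 .$$
If $|X|\ge8/\beta$ and $\xi\ge\beta\ell/2$, then $\xi\ge4D$, and so
$$|C'|^2\le|C|^2-\xi^2/8\le(1-\beta^2/32)|C|^2 .$$
By Lemma 2, the event $\xi\ge\beta\ell/2$ has conditional probability at least some constant $b>0$. Also $D'\ge(1-w)D\ge(1-4\ell)D$. Hence for $|X|\ge8/\beta$ the expectation is at most
$$(1-4\ell)^{-q}\left[(1-b)\left(1+2|X|^{-2}\right)^{q/2}+b\left(1-\beta^2/32\right)^{q/2}\right]|X|^q .$$
The factor before $|X|^q$ is at most some $\rho<1$ when $\ell$ is small and $|X|$ is large. For bounded $X$, the point $X'$ is bounded. The claim for $Q$ follows by letting $D\to0$. ∎

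## 4. Bouncing Bubble on random points

Let $Z_t$ be the jump process that leaves $x$ at rate $R(x)$ and lands according to $Q(x,\cdot)$. Its generator is
$$L\varphi(x)=\int\big(\varphi(x+va)-\varphi(x)\big)\,dm ,$$
and we write $P_t$ for its semigroup. It describes the bouncing of the rescaled centre while the radius is almost constant.

We use Harris's theorem in the following form [12]. Suppose that a Markov kernel $P$ satisfies $PV\le\rho V+K$, with $V\ge0$ and $\rho<1$. Suppose also that on each sublevel set of $V$, the laws $P(x,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\pi$, we have $\pi(V)<\infty$, and $P^T(x,\cdot)\to\pi$ in total variation, uniformly on sublevel sets.

**Lemma 6.** The process $Z$ does not explode. It has a unique stationary law $\pi$, all moments of $\pi$ are finite, and $P_T(x,\cdot)\to\pi$ uniformly for bounded $x$. The only invariant law of $Q$ is $\tilde\pi=R\pi/\pi(R)$.

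*Proof:* The rate $R$ is locally bounded and bounded below. So Lemma 5 gives $LV\le K-V/K$ for $V=|x|^q$. By Dynkin's formula there is no explosion, and $P_1V\le e^{-1/K}V+K^2$.

For the minorization, choose $a$ by (4) with $z=x$, and choose $y\in(1-\eta,1)$. This move is a jump, and it gives $|x'|^2\le(1-\beta^2)|x|^2+\eta^2$. So from any bounded set, a fixed number of jumps reaches a prescribed neighbourhood of the origin with probability bounded below.

Now fix linearly independent vectors $e_1,\dots,e_d$ in the support of $\nu$. Consider $d$ further jumps, with directions $a_i$ close to $e_i$ and lengths $v_i\in(0,\frac1{4d})$. They stay in $\{|x|\le\frac12\}$, so $y=u-v\in[\frac14,\frac32]$. Hence the law of each $(a_i,v_i)$ dominates a constant multiple of $\nu\otimes\text{Lebesgue}$ on this range. The endpoint $x+\sum v_ia_i$ therefore dominates a multiple of Lebesgue measure on a fixed small ball $G$ around $\sum e_i/(8d)$.

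The jump rates along all these paths are bounded above and below. So $P_1(x,\cdot)$ also dominates a multiple of Lebesgue measure on $G$, uniformly for bounded $x$. Harris's theorem applies to $P_1$. Its invariant law is stationary for every $P_t$, because the kernels commute.

The equation $\pi(L\varphi)=0$ for bounded $\varphi$ says that $\tilde\pi$ is $Q$-invariant. Every $Q$-invariant law dominates a multiple of Lebesgue measure on $G$. Two distinct invariant laws would yield two mutually singular ones, so there is only one. ∎

Let $X[k]$ and $D[k]$ be the values after the $k$-th inflation. Let $T_k$ be the number of further points read up to and including the next inflation.

**Lemma 7.** Almost surely, $|X[k]|=O(k^\eta)$ for every $\eta>0$. For each continuous $\varphi$ of polynomial growth, almost surely,
$$\frac1k\sum_{j\le k}\varphi(X[j])\to\tilde\pi(\varphi),\qquad \frac1k\sum_{j\le k}D[j]^\alpha\,T_j\,\varphi(X[j])\to\frac{\pi(\varphi)}{\pi(R)} .\tag{6}$$

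*Proof:* Fix $q$. The radius increases to 1, so after a finite stopping time we have $\ell\le\min(\ell_q,\ell_{2q})$ forever. Condition on the state at this time. By Lemma 5, $\mathbb E|X[k]|^{2q}$ is bounded. So $|X[k]|\le k^{1/q}$ eventually, by the Borel–Cantelli lemma.

We now use repeatedly that martingale differences with bounded second moments have averages tending to zero almost surely. Applied to $|X[j+1]|^q$ minus its conditional mean, this gives
$$\sum_{j\le k}|X[j+1]|^q\le\rho\sum_{j\le k}|X[j]|^q+Kk+o(k).$$
So every moment of the empirical laws of the $X[j]$ stays bounded.

Next take $\varphi$ from a countable dense family of compactly supported continuous functions. The same fact, together with Lemma 4 and tightness, gives $\frac1k\sum_{j\le k}(Q\varphi-\varphi)(X[j])\to0$. Since $Q\varphi$ is bounded and continuous, every limit point of the empirical laws is $Q$-invariant, and hence equals $\tilde\pi$. The moment bounds extend the convergence to functions of polynomial growth.

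Finally, given the past, $T_j$ is geometric. By Lemma 2, $D[j]^\alpha T_j$ has bounded conditional second moment. By Lemma 4, its conditional mean is $1/R(X[j])+o(1)$, uniformly for bounded $X[j]$. So the second average in (6) has limit $\tilde\pi(\varphi/R)=\pi(\varphi)/\pi(R)$. ∎

**Theorem 1.** Assume (A), and put
$$A=\frac1c\iint(1-a\cdot x)_+^{\alpha+1}\,\nu(da)\,\pi(dx),\qquad \varepsilon_n=\left(\frac{\alpha+1}{A\,c\,n}\right)^{1/(\alpha+1)} .$$

(a) Almost surely, $1-r_n\sim D_n\sim\varepsilon_n$.

(b) $C_n/\varepsilon_n$ converges in law to $\pi$.

(c) $0<A^{1/(\alpha+1)}\le\frac{\alpha+2}{\alpha+1}$. If $\int a\,d\nu=0$, then also $A\ge1$.

*Proof:* We begin with (c). Let $A'$ be defined like $A$, with exponent $\alpha+2$. Both are positive by (4). Integration over $y$ gives
$$\kappa:=\iint v(1-y)\,dm\,d\pi=\frac{cA}{\alpha+1}-\frac{c\,\alpha A'}{(\alpha+1)(\alpha+2)},\qquad \iint v^2\,dm\,d\pi=\frac{2cA'}{(\alpha+1)(\alpha+2)} .$$
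A jump changes $|x|^2$ by $2v(1-y)-v^2$. By stationarity, the second integral therefore equals $2\kappa$. Solving,
$$A'=\frac{\alpha+2}{\alpha+1}A,\qquad \kappa=\frac{cA}{(\alpha+1)^2}.\tag{7}$$
Jensen's inequality gives $A^{(\alpha+2)/(\alpha+1)}\le A'$, which is the upper bound. If $\nu$ has mean zero, then $u$ has mean 1, and Jensen's inequality gives $A\ge1$.

(a) By Lemma 4, the increment $1/D[j+1]-1/D[j]$ is $O\big((1+|X[j]|)^2\big)$. Its conditional mean approaches $R^{-1}\int v(1-y)\,dm$, evaluated at $X[j]$, uniformly on bounded sets. The martingale argument of Lemma 7 and the first limit in (6) give
$$1/D[k]\sim\kappa k/\pi(R).\tag{8}$$
Let $N_k$ be the time of the $k$-th inflation. The second limit in (6) with $\varphi=1$, followed by summation by parts, gives
$$N_k\sim\frac1{\pi(R)}\Big(\frac{\kappa}{\pi(R)}\Big)^{\alpha}\frac{k^{\alpha+1}}{\alpha+1}\sim\frac{D[k]^{-(\alpha+1)}}{(\alpha+1)\kappa}.$$
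In particular $N_{k+1}/N_k\to1$, so $D_n\sim\varepsilon_n$ by (7). Finally, $1-r_n^2=D_n(2+D_n|X_n|^2)$, and $D_n|X_n|^2\to0$ by Lemma 7.

(b) We first show that $X_n$ is tight. For $\ell\le\ell_2$, Lemmas 2 and 5 give
$$\mathbb E\big[|X_{n+1}|^2\mid\text{past}\big]\le|X_n|^2+D_n^\alpha\left(K-|X_n|^2/K\right).$$
Fix a large $n_0$. Let $G_n$ be the event that, at all times $j\in[n_0,n]$, we have $\ell\le\ell_2$ and $D_j/\varepsilon_j\in[\frac12,2]$. The numbers $f_n=\mathbb E[|X_n|^2;G_n]$ are finite and satisfy $f_{n+1}\le f_n+\varepsilon_n^\alpha(K-f_n/K)$. So they are bounded. By (a), $\Pr(\bigcap_nG_n)\to1$ as $n_0\to\infty$. This proves tightness.

Fix an integer $T$ and put $n'=n-\lfloor T\varepsilon_n^{-\alpha}\rfloor$. Then $n'/n\to1$, so $D_{n'}/\varepsilon_n\to1$. Consider starting states with $X\to x$ and $D/\varepsilon_n\to1$. By Lemma 4, any fixed number of subsequent values of $X$, together with the waiting times multiplied by $\varepsilon_n^\alpha$, converge in law to the states and waiting times of $Z$ started at $x$.

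Almost surely, $Z$ has finitely many jumps before time $T$ and none at $T$. Using tightness, we get for bounded continuous $\varphi$ that
$$\mathbb E\varphi(X_n)-\mathbb E\,P_T\varphi(X_{n'})\to0 .$$
Letting $T\to\infty$ and using Lemma 6 shows that $X_n$ converges in law to $\pi$. Since $C_n=D_nX_n$, part (b) follows. ∎

## 5. Averaged Bouncing Bubble algorithm

In this section $\mu$ is uniform in the unit ball. The direction of a point is then uniform and independent of its depth, and
$$\Pr(s\le t)=1-(1-2t)^{d/2}\qquad(0\le t\le\tfrac12).\tag{9}$$
So $\alpha=1$, $c=d$, and $\nu$ is $d$ times the uniform law on the sphere. By uniqueness, $\pi$ is invariant under orthogonal maps.

By Theorem 1 and (8), the centre lies at distance of order $n^{-1/2}$ from the origin and has bounced of order $n^{1/2}$ times. Averaging over the bounces should gain a factor $n^{-1/4}$.

**Algorithm 1. Averaged Bouncing Bubble**

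```
Procedure AveragedBubble(p_1, ..., p_n)
begin
  C := p_1;  r := 0;  S := C;
  for j := 2 to n
    if |p_j - C| > r
      inflate B(C, r) towards p_j;
    S := S + C;
  centre := S / n;
  radius := max over j of |p_j - centre|;    (second pass)
end;
```

The analysis rests on the following contraction property.

**Lemma 8.** There is a 2-Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$, commuting with orthogonal maps, such that $L\Phi(x)=-x$.

*Proof:* Drive two copies of $Z$ by the same Poisson process of pairs $(a,y)$. Let their states be $x$ and $\tilde x$, and put $z=x-\tilde x$. For a given $a$, let $I$ be the interval between $u$ and $\tilde u$. Its length is $\Delta=|a\cdot z|$.

A move changes only the component of $z$ along $a$, and it reduces the length of this component from $\Delta$ to $\Delta-|v-\tilde v|\ge0$. So $|z|^2$ drops by at least $\Delta|v-\tilde v|$. The integral of this amount over $y$ is $\Delta\int_I\tau_+\,d\tau$.

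For the direction $-a$, the same integral is $\Delta\int_I(2-\tau)_+\,d\tau$. The mean of the two is at least $\Delta^2$, and $\int(a\cdot z)^2d\nu=|z|^2$. Therefore
$$\mathbb E|Z_t-\tilde Z_t|^2\le e^{-t}|x-\tilde x|^2 .$$

So the map $x\mapsto\mathbb E_xZ_t$ is $e^{-t/2}$-Lipschitz. It commutes with orthogonal maps, and in particular vanishes at $0$. Put $\Phi(x)=\int_0^\infty\mathbb E_xZ_t\,dt$. Integrating the backward equation over $t$ gives $L\Phi=-x$. ∎

**Theorem 2.** Let the points be uniform in the unit ball, with $d$ fixed, and let $\bar C_n=\frac1n\sum_{j\le n}C_j$. Then $n^{3/4}\bar C_n$ converges in law to a centred isotropic Gaussian vector $Y$, with $0<\mathbb E|Y|^2\le9\sqrt d$. The ball returned by Algorithm 1 contains all the points, and its radius is $1+O(n^{-3/4})$ times the optimum, in probability.

*Proof:* Condition on the state at a stopping time after which $\ell\le1/8$ forever. The finitely many earlier terms do not affect the limit.

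By (9), on the range $y\le2W$ the law of $(a,y)$ has density $D(1+O(DW))$ with respect to $m$. This range has probability $O(DW)$. Outside it, both the true move and the limiting move vanish. So (5) and the Lipschitz property give
$$\mathbb E[\Phi(X')-\Phi(X)\mid\text{past}]=D\,L\Phi(X)+O(D^2W^4)=-C+O(D^2W^4),$$
$$\operatorname{Cov}[\Phi(X')\mid\text{past}]=D\,\Gamma(X)+O(D^2W^5),$$
where
$$\Gamma(x)=\int\big(\Phi(x+va)-\Phi(x)\big)\big(\Phi(x+va)-\Phi(x)\big)^{\mathsf T}dm .$$

Let $M_n$ be the martingale with increments $\Phi(X_{j+1})-\mathbb E[\Phi(X_{j+1})\mid\text{past}]$, for $j\le n$. Almost surely $D_j^2=O(1/j)$, and $W_j=O(j^\eta)$ for every $\eta>0$. Summing the first formula gives
$$n\bar C_n=M_n-\Phi(X_{n+1})+o(n^{1/4})=M_n+o(n^{1/4}).$$

Group the terms of the second formula by inflations. By (6) and (8), the sum $\Sigma_n$ of the conditional covariances satisfies $\varepsilon_n\Sigma_n\to\pi(\Gamma)/\kappa$ almost surely. The $j$-th increment is bounded by $KW_j$, which is known before the step, and $\max_{j\le n}W_j=o(n^{1/4})$. So the conditional Lindeberg condition holds.

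Here $1/\varepsilon_n=\sqrt{Adn/2}$. By the martingale central limit theorem [13, Corollary 3.1], $n^{-1/4}M_n$ converges to a centred Gaussian vector with covariance $\sqrt{Ad/2}\;\pi(\Gamma)/\kappa$.

By symmetry, this matrix is a multiple of the identity. It is nonzero, since otherwise $L\Phi=0$ would hold $\pi$-almost everywhere and $\pi$ would be a point mass. Also $\operatorname{tr}\pi(\Gamma)\le4\iint v^2\,dm\,d\pi=8\kappa$, and $A\le9/4$ by Theorem 1(c). This bounds $\mathbb E|Y|^2$. The last claim follows from Lemma 3 with $\frac34<\theta<1$. ∎

**Time complexity**

Algorithm 1 takes two passes, $O(nd)$ time and $O(d)$ words. It has no tuning parameter and needs no knowledge of the position or size of the ball. Centring at the centroid has the same cost, but by Lemma 3 and the central limit theorem its relative error is of exact order $n^{-1/2}$.

## 6. Results for the test data sets

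The experiments in [1] use a ball, a cube and a regular simplex. We take the uniform law on each, scaled to circumradius 1. The values below are derived from Theorem 1; no experiments were run.

| Data set | $\alpha$ | $c$ | Asymptotic value of $1-r_n$ |
|---|---|---|---|
| Ball | $1$ | $d$ | $\gamma_d/\sqrt{dn}$ |
| Cube | $d$ | $d^d/d!$ | $\lambda\left(\frac{d+1}{cn}\right)^{1/(d+1)}$ |
| Regular simplex | $d$ | $d^d/(d+1)^{d-1}$ | $\lambda\left(\frac{d+1}{cn}\right)^{1/(d+1)}$ |

Here $\lambda$ depends on the shape and on $d$, and $\frac{d+1}{d+2}\le\lambda\le1$.

**Cube and regular simplex**

Points of small depth lie near a vertex $a$, where $s(p)=1-a\cdot p-\frac12|p-a|^2\sim1-a\cdot p$. For small $t$, the corner $\{1-a\cdot p\le t\}$ has probability $(dt/2)^d/d!$ in the cube and $(dt/(d+1))^d$ in the simplex. Summing over the vertices proves (A), with $\nu$ uniform on the vertices. Theorem 1(c) gives the range of $\lambda$. For these shapes, the convergence exponent gets worse as the dimension grows.

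**Ball**

**Theorem 3.** Let the points be uniform in the unit ball, with $d$ fixed.

(a) Almost surely $\sqrt{dn}\,(1-r_n)\to\gamma_d$, where $\sqrt{3/2}\le\gamma_d\le\sqrt{20/13}$.

(b) The limit law of $\sqrt n\,C_n$ is centred and has second moment in $[\frac9{20},\frac12]$. This moment equals $\frac12$ exactly when $d=1$. It is therefore smaller than the centroid's value $d/(d+2)$ exactly when $d\ge2$.

*Proof:* Let $x$ have law $\pi$, and let $a$ be an independent uniform unit vector. Put
$$t=a\cdot x,\qquad \omega=|x|^2-t^2,\qquad \sigma^2=\mathbb Et^2,\qquad b_j=\mathbb E(t-1)_+^j .$$
The pairs $(t,\omega)$ and $(-t,\omega)$ have the same law. The moments of the uniform law on the sphere give
$$\mathbb E\omega=(d-1)\sigma^2,\qquad \mathbb E[\omega t^2]=\tfrac{d-1}3\,\mathbb Et^4 .$$

A jump in direction $a$ requires $t<1$. It keeps $\omega$ fixed and moves $t$ to $1-y$, which has constant intensity on $(t,1)$. Define $G_k(t)=\int_t^1(\tau^k-t^k)\,d\tau$, so that
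$$G_2=\tfrac13-t^2+\tfrac23t^3=(t-1)^2+\tfrac23(t-1)^3,\qquad G_4=\tfrac15-t^4+\tfrac45t^5 .$$
Both are nonnegative for $t\ge1$.

Stationarity of $|x|^2$ says that $\mathbb E[G_2;\,t<1]=0$. Hence
$$\sigma^2=\tfrac13-b_2-\tfrac23b_3,\qquad A=1+\sigma^2-b_2=\tfrac43-2b_2-\tfrac23b_3 .\tag{10}$$

Stationarity of $|x|^4$ says that $\mathbb E[2\omega G_2+G_4;\,t<1]=0$. So $\mathbb E[2\omega G_2+G_4]\ge0$, which reads
$$\Big(\tfrac23(d-1)+1\Big)\mathbb Et^4\le\tfrac23(d-1)\sigma^2+\tfrac15 .$$
Since $\sigma^2\le\frac13$, we get $\mathbb Et^4\le\frac13$.

For $z\ge0$ we have $2z^2+\frac23z^3\le\frac15(1+z)^4$. This follows by adding $1+z^4\ge2z^2$ and $4z+\frac23z^3\ge2z^2$. Therefore
$$2b_2+\tfrac23b_3\le\tfrac15\,\mathbb Et_+^4\le\tfrac1{30}.$$
By (10), $\frac{13}{10}\le A\le\frac43$ and $\sigma^2\ge\frac3{10}$. Theorem 1 gives (a) with $\gamma_d=\sqrt{2/A}$.

The limit law of $\sqrt n\,C_n$ is that of $\sqrt{2/(Ad)}\,x$. Its second moment is $2\sigma^2/A\ge\frac9{20}$. By (10), $A-4\sigma^2=2b_2+2b_3$. So this moment is at most $\frac12$, with equality exactly when $\pi$ is supported in the unit ball.

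For $d=1$, the process never leaves $[-1,1]$ once inside, so equality holds. For $d\ge2$ and $x\ne0$, a jump with $a$ nearly orthogonal to $x$ and $y$ near 0 gives $|x'|^2$ near $|x|^2+1$. Since $\pi$ is not a point mass, it gives positive mass to the outside of the unit ball. ∎

The order $(dn)^{-1/2}$ is also an upper bound before the limit is reached, as soon as $n\ge d$.

**Theorem 4.** For uniform points in the unit ball and all $n,d\ge1$,
$$\mathbb E\,\frac{1-r_n^2}2\le\frac3n+\sqrt{\frac3{dn}} .$$

*Proof:* Put $h=(1-r^2)/2$. A new point lowers $h$ by $f(\xi)/2$, where $f(\xi)=\xi^2/(r^2+2\xi)$ for $\xi>0$ and $f=0$ otherwise. The function $f$ is convex and nondecreasing, and $\xi\ge h-s-p\cdot C$ by (1). Averaging over $p$ and $-p$, and using $r^2+2h=1$, gives
$$\mathbb Ef(\xi)\ge\mathbb Ef(h-s)\ge\psi(h):=\mathbb E(h-s)_+^2 .$$
The function $\psi$ is convex. So $H_n=\mathbb Eh_n$ satisfies $H_{n+1}\le H_n-\psi(H_n)/2$.

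By (9), $\Pr(s\le\tau)\ge1-e^{-\tau d}\ge\tau d/(1+\tau d)$. Jensen's inequality for the density $6\tau(h-\tau)/h^3$ on $[0,h]$ gives
$$\psi(h)=\int_0^h2(h-\tau)\Pr(s\le\tau)\,d\tau\ge\frac{h^3d/3}{1+hd/2}.$$
Thus the convex decreasing function $\Psi(h)=3/(h^2d)+3/h$ satisfies $-\Psi'\ge2/\psi$. It follows that $\Psi(H_{n+1})\ge\Psi(H_n)+1$. Since $H_1=\frac12$, we get $\Psi(H_n)\ge n$, that is, $nH_n^2\le3/d+3H_n$. Solving this inequality proves the theorem. ∎

For each $d$, Theorem 3 shows that this bound is asymptotically within a factor $\sqrt2$ of the truth. It improves with the dimension until $d$ is comparable to $n$, and then levels off. This agrees with the behaviour that Tian observed numerically.

## 7. Conclusion

Under assumption (A), one pass of the Bouncing Bubble over independent points has radius error asymptotic to a constant times $n^{-1/(\alpha+1)}$. The constant comes from a stationary process of random projections. High dimension improves the constant for the uniform ball, but worsens the exponent for the cube and the simplex. For the uniform ball, averaging the centres gives an enclosing ball with relative error of order $n^{-3/4}$, at the same cost as the centroid.

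We have not determined the error of a second bubble pass over the same points, or treated distributions whose contact directions do not surround the centre. We also do not claim that $n^{-3/4}$ is the best rate possible with $O(d)$ words.

## Reference

1. B. Tian: Bouncing Bubble – A fast algorithm for Minimal Enclosing Ball problem.
2. J. Ritter: An efficient bounding sphere. Graphics Gems (1990).
3. H. Zarrabi-Zadeh and T. M. Chan: A simple streaming algorithm for minimum enclosing balls. CCCG (2006).
4. P. K. Agarwal and R. Sharathkumar: Streaming algorithms for extent problems in high dimensions. Algorithmica 72 (2015).
5. Minimum Enclosing Balls in High Dimensions: Optimal Approximation Across Models. arXiv:2612.12054 (2026).
6. E. A. Yıldırım: Two algorithms for the minimum enclosing ball problem. SIAM J. Optim. 19 (2008).
7. R. Mazumder and H. Wang: A cyclic coordinate descent method for convex optimization on polytopes. arXiv:2303.07642 (2023).
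8. N. Henze and M. Klatt: Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples. arXiv:2611.09726 (2026).
9. B. T. Polyak and A. B. Juditsky: Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30 (1992).
10. D. Lamberton and G. Pagès: Recursive computation of the invariant distribution of a diffusion. Bernoulli 8 (2002).
11. A. Benveniste, M. Métivier and P. Priouret: Adaptive Algorithms and Stochastic Approximations. Springer (1990).
12. M. Hairer and J. C. Mattingly: Yet another look at Harris' ergodic theorem for Markov chains. Seminar on Stochastic Analysis, Random Fields and Applications VI (2011).
13. P. Hall and C. C. Heyde: Martingale Limit Theory and Its Application. Academic Press (1980).
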